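# A Short Proof of Additive Faithfulness for Concave Utility Functions in Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the logit discrete choice model, item features can be screened by fitting an additive utility and discarding the features whose components vanish. The additive faithfulness theorem of Qi, Xu and Lafferty says that, for a concave utility and under two boundary conditions, this rule never discards a relevant feature in the population setting. We give a short direct proof: a fit that ignores a relevant feature is strictly improved by adding one hinge function. The proof needs no characterization of the optimal components and no differentiation under the integral sign. Since a multiple of a hinge is concave or convex, faithfulness of the two stage concave/convex procedure follows at once. We also make explicit two conventions left tacit in the original proof, and show that the theorem is false if either is dropped.

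## 1. Introduction

A discrete choice model describes how a consumer picks one of several items, given a utility that depends on their features (McFadden, 1973). When the features are numerous, one would like to know which of them matter without estimating a multivariate utility. Fitting one univariate function per feature is much easier, but a misspecified additive model may assign the zero function to a relevant feature.

Qi, Xu and Lafferty (n.d.), henceforth QXL, show that concavity rules this out, provided that the utility and the feature density behave well at the boundary. This property, called *additive faithfulness*, is their main theorem. Their proof starts from a lemma, stated without a detailed proof, that characterizes the optimal components by integral equations. They differentiate these equations under the integral sign, evaluate the result on two opposite faces of the feature cube, and use concavity to pass to the interior. A second and longer proof transfers the conclusion to their two stage procedure.

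We argue in the opposite direction, starting from a relevant feature and constructing a better fit. Concavity supplies one face of the cube from which the utility rises. As an item moves off this face, its average probability of being chosen rises to first order, while the average prediction of a model that ignores the feature does not. The mean residual therefore has a constant sign on a thin strip, and a hinge supported on the strip lowers the loss.

This dispenses with the characterization lemma, the differentiated integral equation and the second face. The deepest tool is Fatou's lemma. The separate argument for the two stage procedure disappears as well, together with its assumptions on second derivatives.

The idea of working at the boundary, where the conditional density is flat, is due to Xu, Chen and Lafferty (2016), who introduced additive faithfulness for least squares regression. Combining it with a sign condition on the utility is due to QXL, whose proof is the only one we know for the choice model. Hinge perturbations are a standard device in convex estimation; see Groeneboom, Jongbloed and Wellner (2001). Our contribution is the observation that a single hinge at a single face suffices.

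The statement in QXL needs two clarifications. Their proof treats the positions of the items symmetrically, and it assumes enough regularity to interchange a derivative and an integral. We state both conventions in Section 3.1. Without them the printed statement is false, as Proposition 3.1 shows.

## 2. Discrete Choice Model

A consumer is offered $m\ge 2$ items. Item $i$ has continuous features $\mathbf x_i=(x_{1i},\dots,x_{d_1i})\in[0,1]^{d_1}$ and binary features $\mathbf z_i\in\{0,1\}^{d_2}$. The features of all the items have a joint mixed density $p$, taken with respect to Lebesgue measure times counting measure. Item $i$ is chosen with probability

$$
\pi_i=\frac{\exp(f(\mathbf x_i)+\alpha^T\mathbf z_i)}{\sum_{j=1}^m\exp(f(\mathbf x_j)+\alpha^T\mathbf z_j)} .
$$

QXL also include a consumer term $h(\mathbf s)$. It is common to all items and cancels from the choice probabilities and the likelihood, so our results hold for every $h$ and we omit it.

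A measurable candidate utility $\phi(\mathbf x,\mathbf z)$ has choice probabilities and population negative log-likelihood

$$
q_i=\frac{\exp\phi(\mathbf x_i,\mathbf z_i)}{\sum_{j=1}^m\exp\phi(\mathbf x_j,\mathbf z_j)},
\qquad
L(\phi)=-\mathbb E\sum_{i=1}^m\pi_i\log q_i\in[0,\infty].
$$

## 3. Additive Faithfulness

Fix an arbitrary $\gamma\in\mathbb R^{d_2}$. The *optimal additive components* are any univariate functions

$$
\{f_k^*\}_{k=1}^{d_1}\in\arg\min_{\{f_k\}}\;L\Big(\sum_{k=1}^{d_1}f_k(x_k)+\gamma^T\mathbf z\Big). \tag{3.1}
$$

Their loss is finite, because the zero components have finite loss.

Given a feature $k$ and an item $i$, write $t=x_{ki}$ and $u=\mathbf x_{-k,i}$, so that $f(\mathbf x_i)=f(t,u)$. Let $w$ collect all features of all items except $x_{ki}$; in particular $w$ contains $u$. We factor the density into marginal and conditional as $p=\rho_i(t)\,p_i(w\mid t)$. Integrals over $w$ include sums over the binary coordinates.

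### 3.1. Additive Faithfulness of Concave Functions

We recall the two conditions of QXL.

**Definition 3.1.** The function $f$ is *boundary monotone* if, for each $k$ and each $b\in\{0,1\}$, either $\partial_tf(b,u)\ge0$ for all $u$, or $\partial_tf(b,u)\le 0$ for all $u$.

The sign is thus fixed on each face and may differ between faces, as in the discussion and proof in QXL.

**Definition 3.2.** The density $p$ satisfies the *boundary-points condition* if $\partial_t\,p_i(w\mid t)=0$ at $t=0$ and $t=1$, for all $k$, $i$ and $w$.

The two conventions are as follows.

**(A) Item labels.** For each $k$, the marginal density $\rho_i=\rho$ does not depend on $i$. This is weaker than exchangeability, which holds when the items form an unordered set. QXL use symmetry when they assert one stationarity equation for each item. Since the items share the function $f_k$, optimality by itself yields only a weighted sum of those equations.

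**(B) The boundary derivative.** The derivative in Definition 3.2 also holds in $L^1(dw)$:

$$
\int\big|p_i(w\mid t)-p_i(w\mid b)\big|\,dw=o(|t-b|)\qquad\text{as }t\to b\in\{0,1\}.
$$

This follows from Definition 3.2 under the usual hypothesis for differentiating under the integral sign, namely an integrable bound on $\partial_tp_i$ near the face. In particular it holds when $\partial_tp_i$ is continuous, as QXL assume in their second theorem.

**Theorem 3.1.** (Additive Faithfulness) *Let $p$ be a positive mixed density satisfying the boundary-points condition, with conventions (A) and (B). Let $f$ be concave, boundary monotone and differentiable. Then, for every $\gamma$, $f_k^*=0$ implies that $f$ does not depend on feature $k$.*

*More precisely, suppose that $f$ depends on feature $k$, and let $\phi$ be any utility of finite loss that does not. Then there are a real number $\varepsilon$ and a hinge $g(t)=(\delta-t)_+$ or $g(t)=(t-1+\delta)_+$, with $0<\delta<1$, such that*

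$$
L\big(\phi+\varepsilon g(x_k)\big)<L(\phi). \tag{3.2}
$$

The proof is in Section 5. It works unchanged if $f$ is continuous rather than differentiable, with one-sided and possibly infinite derivatives in Definition 3.1. Piecewise linear utilities are therefore covered.

### 3.2. Concave Additive Model

The first stage of the QXL procedure solves (3.1) over concave components, giving $\{\tilde f_k^*\}$. The second stage computes, for each $k$,

$$
g_k^*\in\arg\min_{g_k\text{ convex}}L\big(\phi_k+g_k(x_k)\big),
\qquad
\phi_k=\sum_{k'\ne k}\tilde f^*_{k'}(x_{k'})+\gamma^T\mathbf z .
$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, if $\tilde f_k^*=0$ and $g_k^*=0$, then $f$ does not depend on feature $k$.*

QXL reduce this result to their main theorem using bounds on two derivatives of $f_k^*$, for which they assume continuous second derivatives of $f$ and of the conditional density. Here it is immediate from (3.2); see Section 6.

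### 3.3. Necessity of the Conventions

**Proposition 3.1.** *The first assertion of Theorem 3.1 becomes false if either (A) or (B) is omitted, even when $m=2$, $d_1=d_2=1$ and $f$ is linear.*

The examples are in Section 7. They play no part in the proofs of the theorems.

## 4. Discussion

Both faithfulness theorems come from one fact: an omitted relevant feature leaves a mean residual of constant sign next to a face of the cube. The proof uses nothing about the other fitted components, which need not be optimal or even additive. Consequently every class of univariate functions containing the multiples of hinges gives a faithful screening rule. These are population statements. A finite sample version would need lower bounds on the width of the strip and on the residual within it.

## 5. Proof of Theorem 3.1

*Proof.* It suffices to prove (3.2). Indeed, if $f_k^*=0$ for a relevant feature $k$, then (3.2) applied to the optimal additive utility contradicts (3.1).

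*Step 1: choose a face.* Some slice $f(\cdot,u_0)$ is nonconstant, and by concavity it attains its minimum at an endpoint. Reflecting feature $k$ if necessary, we may assume $f(s,u_0)>f(0,u_0)$ for some $s$. This inequality persists for $u$ near $u_0$, where concavity then gives $\partial_tf(0,u)>0$. By boundary monotonicity,

$$
\partial_tf(0,u)\ge0\ \text{ for all }u,\quad\text{strictly for $u$ near }u_0. \tag{5.1}
$$

*Step 2: the mean residual rises off this face.* The probabilities $q_i$ of $\phi$ do not involve $t$. The true probabilities have the form $\pi_i(t,w)=\sigma(f(t,u)+c_i(w))$, where $\sigma(y)=1/(1+e^{-y})$. Put

$$
r_i(t)=\int\big(\pi_i(t,w)-q_i(w)\big)\,p_i(w\mid t)\,dw .
$$

Since $|\pi_i-q_i|\le1$, replacing $p_i(w\mid t)$ by $p_i(w\mid0)$ costs $o(t)$, by (B). Then $q_i$ cancels from the difference:

$$
r_i(t)-r_i(0)=\int\big(\pi_i(t,w)-\pi_i(0,w)\big)\,p_i(w\mid0)\,dw+o(t). \tag{5.2}
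$$

In particular $r_i$ is continuous at $0$, by bounded convergence.

Concavity gives $f(t,u)-f(0,u)\ge-2t\max|f|$, and $\sigma$ is increasing and 1-Lipschitz. So the quotient $(\pi_i(t,w)-\pi_i(0,w))/t$ is bounded below by a constant. As $t\downarrow0$ it tends to a positive multiple of $\partial_tf(0,u)$. Divide (5.2) by $t$. Fatou's lemma, (5.1) and the positivity of $p$ show that $r_i(t)>r_i(0)$ for all small $t>0$.

*Step 3: add a hinge.* By Step 2, $r=\sum_ir_i$ has a constant strict sign on some interval $(0,\delta)$ with $\delta<1$: negative if $r(0)<0$, and positive otherwise. Let $g(t)=(\delta-t)_+$ and $g_i=g(x_{ki})\in[0,1]$. By (A),

$$
D:=\mathbb E\sum_i(\pi_i-q_i)\,g_i=\int_0^\delta g(t)\,r(t)\,\rho(t)\,dt\ne0 .
$$

For $|\varepsilon|\le1$, the inequalities $\log y\le y-1$ and $e^a\le1+a+a^2$ (for $|a|\le1$) give

$$
L(\phi+\varepsilon g)-L(\phi)
=\mathbb E\Big[\log\sum_iq_ie^{\varepsilon g_i}-\varepsilon\sum_i\pi_ig_i\Big]
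\le-\varepsilon D+\varepsilon^2 .
$$

This is negative for small $\varepsilon$ with the sign of $D$. □

*Remark.* Steps 1 and 2 do not use (A), and they show that each $r_i$ is nonzero on an interval. When $f_k^*=0$, the itemwise equations of Lemma 3.1 in QXL read $r_i=0$. The proof therefore also covers any design without (A) for which those equations happen to hold.

## 6. Proof of Theorem 3.2

*Proof.* Since $\tilde f_k^*=0$, the utility $\phi_k$ is the first stage optimum and has finite loss. If $f$ depends on feature $k$, apply (3.2) to $\phi_k$. For $\varepsilon<0$ the function $\varepsilon g$ is concave, contradicting optimality in the first stage. For $\varepsilon>0$ it is convex, contradicting $g_k^*=0$. □

## 7. Proof of Proposition 3.1

*Proof.* Take $m=2$, $d_1=d_2=1$, $\alpha=0$ and $\phi=\gamma z$. Write $s,t$ for the continuous features of the two items, so that $\pi_1=\sigma(f(s)-f(t))$ and $q_1=\sigma(\gamma(z_1-z_2))$.

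In both examples $p$, $\pi_1$ and $\pi_2$ are bounded above and away from zero. If a univariate function $g$ has $L(\phi+g)<\infty$, then $\mathbb E|g(s)-g(t)|<\infty$, and so $g$ is integrable. Jensen's inequality gives

$$
L(\phi+g)-L(\phi)\ge\mathbb E\big[(q_1-\pi_1)(g(s)-g(t))\big], \tag{7.1}
$$

strictly unless $g$ is almost everywhere constant. We make the right side vanish for every integrable $g$, with $f$ linear and strictly increasing. Then $f_1^*=0$ is optimal, uniquely up to a constant, although the feature is relevant.

*Omitting (A).* Let $f(x)=x$ and $\gamma=\log9$. Take $s,t,z_1,z_2$ independent, with $\mathbb P(z_1=1)=0.9$ and $\mathbb P(z_2=1)=0.1$. Then $\mathbb Eq_1=0.82>\sigma(1)$, so

$$
K(s,t)=\mathbb E[q_1-\pi_1\mid s,t]=0.82-\sigma(s-t)
$$

is smooth and positive on $[0,1]^2$.

Put $\kappa(s)=\int_0^1K(s,t)\,dt$. The Markov kernel $K(s,t)/\kappa(s)$ is bounded below by some $c\in(0,1)$. By Doeblin's classical argument of subtracting $c$ from the kernel, it contracts $L^1$ distances between probability densities by the factor $1-c$. It therefore has an invariant density $\nu$, which is smooth and positive because the kernel is. The density $\rho_1\propto\nu/\kappa$ satisfies

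$$
\int_0^1\rho_1(s)K(s,t)\,ds=\rho_1(t)\kappa(t).
$$

Let $s$ have density $\rho_1$ and let $t$ be uniform. The right side of (7.1) is

$$
\iint\rho_1(s)K(s,t)\big(g(s)-g(t)\big)\,ds\,dt=\int\rho_1\kappa g-\int\rho_1\kappa g=0 .
$$

Since $p$ is a positive product density, Definition 3.2 and (B) both hold.

*Omitting (B).* Let $f(x)=x/8$ and $\gamma=\log3$, so that $q_1=\frac12+\frac14(z_1-z_2)$. The function

$$
a(s)=\int_0^1\sigma\big((s-t)/8\big)\,dt-\tfrac12
$$

satisfies $a(1-s)=-a(s)$, $-\frac1{64}\le a(0)\le0$ and $0\le a'\le\frac1{32}$. Define

$$
H(s,t)=a(0)+\frac{a(s)-a(0)}{s}\,\mathbf 1\{s<t<2s\}\qquad\text{for }0<s<\tfrac12,
$$

and extend it by $H(0,t)=a(0)$, $H(\frac12,t)=0$ and $H(1-s,t)=-H(s,t)$. Then

$$
|H|\le\tfrac1{32},\qquad\int_0^1H(s,t)\,dt=a(s),\qquad\int_0^1H(s,t)\,ds=0 .
$$

Set $Q(s,t)=H(s,t)-H(t,s)$ and

$$
p(s,t,z_1,z_2)=\tfrac14+2(z_1-z_2)\,Q(s,t)\in\big[\tfrac18,\tfrac38\big].
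$$

This density is exchangeable, so (A) holds. Under it $(s,t)$ is uniform, so the conditional density given $s$ is $p$ itself. For each fixed $t$, both $H(s,t)$ and $H(t,s)$ are constant in $s$ near $0$ and near $1$. Hence Definition 3.2 holds for the first item, and by symmetry for the second.

Finally, $\mathbb E[q_1\mid s,t]=\frac12+Q(s,t)$, and so

$$
\mathbb E[q_1\mid s]=\tfrac12+a(s)=\mathbb E[\pi_1\mid s].
$$

By symmetry, $\mathbb E[q_1-\pi_1\mid t]=-\mathbb E[q_2-\pi_2\mid t]=0$. The right side of (7.1) again vanishes. □
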